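# The Minimax Regret of Multi-group Mean Estimation for Every $p$-Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-group mean estimation, $T$ samples are divided among $K$ subgaussian groups with unknown variances, and the allocation is scored by the $p$-norm of $(\sigma_k^2/n_k)_k$. Wei, Zhong and Li (2025) bound the regret by $O(T^{-2}\log T)$ for finite $p$ and by $O(T^{-3/2}\sqrt{\log T})$ for $p=\infty$, with constants that diverge when a variance tends to zero. We obtain three results. First, we give an algorithm whose non-asymptotic bound removes both logarithms. Second, we prove a matching local lower bound for arbitrarily heterogeneous variances. Third, we determine the minimax regret up to absolute constants, jointly in $p\in[1,\infty]$, $K$, $T$ and the smallest variance. With no lower bound on the variances and with $K$ and $p$ fixed, it has order $T^{-(3p+1)/(2p+1)}(\log T)^{p/(2p+1)}$ for finite $p$, and $T^{-3/2}\log T$ for $p=\infty$.

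## 1 Introduction

An analyst who must estimate several means from one budget should give more samples to the noisier groups. The variances are unknown, so they have to be learned while the budget is spent. We ask how much this costs.

On a fixed instance, every group is owed $\Theta(T)$ samples, and its variance is eventually easy to estimate. At a finite horizon, a group with small variance may be owed too few samples to reveal that it varies at all. A sharp guarantee has to cover both situations.

**Literature Review.** The problem goes back to Antos et al. (2010) and Carpentier et al. (2011). Aznag et al. (2023) introduced the $p$-norm objective and found the fixed-instance rates $T^{-2}$ and $T^{-3/2}$ up to logarithms. Write $\Sigma_r=\sum_k\sigma_k^r$ and $q=2p/(p+1)$, and let $\sigma$ be the subgaussian parameter. The main theorem of Wei, Zhong and Li (2025, Theorem 4.1) bounds the regret, up to lower-order terms, by

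$$
\begin{cases}
\dfrac{40p^2}{p+1}\,\sigma^4\,\Sigma_q^{2/q}\,\Sigma_{-4}\;T^{-2}\log T,&p<\infty,\\[8pt]
8\sigma^2\sqrt{\Sigma_2}\,\big(\Sigma_{-1}+\Sigma_2\sigma_{\min}^{-3}-2\sigma_{\min}^{-1}\big)\,T^{-3/2}\sqrt{\log T},&p=\infty.
\end{cases}\tag{1}
$$

The leading terms of Aznag et al. (2025) depend more mildly on the variances but carry the same logarithms. For $p=\infty$, Aznag et al. (2026) prove a local lower bound for general classes. It leaves a logarithmic gap, and a further gap on heterogeneous instances. For $p=1$, Carpentier and Munos (2012) and Carpentier et al. (2015) identify the distribution-free rate $T^{-4/3}$ up to logarithms. Appendix A discusses further work and credits the techniques we borrow.

**Contributions.** Theorem 3.1 bounds the regret of one algorithm at every horizon $T\ge 2K$ and removes the logarithms from (1). Theorem 4.1 shows that this bound is locally minimax. Theorem 4.2 gives the minimax regret in closed form, with constants that depend on no parameter of the problem. To our knowledge, even the exponent of $T$ in the distribution-free rate was unknown for $1<p<\infty$.

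## 2 Problem Setup

Fix $K\ge2$, $T\ge2K$ and $p\in[1,\infty]$. The $j$-th pull of arm $k$ returns $X_{k,j}$. These variables are independent, and those of arm $k$ share a law with mean $\mu_k$ and variance $\sigma_k^2$. We keep the assumption of Wei et al. (2025).

**Assumption 2.1.** Every $\sigma_k^2$ is positive. For a known $\sigma$, we have $\mathbb E e^{t(X_{k,1}-\mu_k)}\le e^{\sigma^2t^2/2}$ for all $k$ and $t\in\mathbb R$.

A policy, possibly randomized, makes $T$ pulls, of which $n_k$ go to arm $k$. Its objective and regret are

$$R_p(\boldsymbol n)=\big\|(\sigma_k^2/n_k)_{k=1}^K\big\|_p,\qquad \mathrm{Reg}=\mathbb E R_p(\boldsymbol n)-R_p^*,$$

where $R_p^*$ is the minimum of $R_p$ over positive real allocations with sum $T$. Put $a=p/(p+1)\in[\frac12,1]$, with $a=1$ for $p=\infty$, and

$$v_k=\frac{\sigma_k^2}{\sigma^2}\in(0,1],\quad S=\sum_kv_k^a,\quad \lambda_k=\frac{v_k^a}{S},\quad N=\frac TK,\quad \theta^*=\frac TS\ge N .$$

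For any $\theta>0$, the identity $(1-a)p=a$ gives

$$R_p(\boldsymbol n)=\frac{\sigma^2S^{1/p}}{\theta}\Big(\sum_k\lambda_kx_k^{-p}\Big)^{1/p},\qquad x_k=\frac{n_k}{\theta v_k^a}.\tag{2}$$

For $p=\infty$, the last factor is $\max_k x_k^{-1}$. When $\theta=\theta^*$ we have $\sum_k\lambda_kx_k=1$. Jensen's inequality then recovers the known optimum

$$n_k^*=\theta^*v_k^a=\lambda_kT,\qquad R_p^*=\sigma^2S^{1/p}/\theta^*=\Sigma_q^{2/q}/T .$$

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants. When $p=\infty$, any term of a minimum that carries a factor $p$ is omitted.

### 2.1 Relative variance concentration

For $u\in(0,1]$ define

$$\ell(u)=\log(e/u),\qquad m(u)=\ell(u)/u .$$

The next lemma shows that about $m(v)$ samples suffice to estimate a variance $v$ within a constant factor. It holds uniformly over the sample size, so no union bound over time will be needed.

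**Lemma 2.2.** Let $X-\mathbb EX$ be $1$-subgaussian with variance $v>0$. Let $\hat v_j$ be the unbiased sample variance of the first $j$ terms of an i.i.d. sequence distributed as $X$.

(a) For $n>0$ and $s\ge0$,
$$\mathbb P\big(\hat v_j\le(1-s)v\text{ for some }j\ge\max\{n,2\}\big)\le\exp\Big(-\frac{ns^2}{114\,m(v)}\Big).$$

(b) For $v\le u\le1$ and $n\ge m(u)/2$,
$$\Big\|\sup_{j\ge\max\{n,2\}}|\hat v_j-v|\Big\|_{L^{12}}\le Cu\sqrt{m(u)/n}.$$

## 3 Adaptive Algorithm

For real $n>0$, let $L(n)=1+\log_+(T/n)$ and define the margin

$$g(u,n)=\min\Big\{\frac{p\,m(u)}n,\ \sqrt{\frac{m(u)L(n)}n}\Big\}.\tag{3}$$

Let $\hat v_{k,j}$ be the unbiased sample variance of $X_{k,1}/\sigma,\dots,X_{k,j}/\sigma$, with $\hat v_{k,1}=0$. We inflate it to

$$U_{k,j}=\max\big\{u\in(0,1]:\ u\,(1-\beta g(u,j))\le\hat v_{k,j}\big\}.\tag{4}$$

The maximum exists because $g(\cdot,j)$ is continuous and tends to infinity at zero. We take $\beta=10^8$, a value we have not tried to optimize.

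> **Algorithm 1.** Input: $T$, $p$, $\sigma$.
> 1. Pull each arm once.
> 2. In each remaining round, pull an arm that maximizes the index $U_{k,j}^{\,a}/j$, where $j$ is the current number of pulls of arm $k$.
> 3. Output the sample means.

The index has the form used by Carpentier et al. (2011) and Aznag et al. (2023). The new element is the margin (3). For finite $p$ it eventually has order $1/n$, which is smaller than a standard error. It keeps an arm from being abandoned early, and it perturbs the final allocation much less than a confidence bound would.

### 3.1 Analysis of Algorithm 1

For $\theta\ge1$, let $u_\theta$ be the smallest $u\in(0,1]$ with $g(u,\theta u^a)\le1$, and put $u_\theta=1$ if there is none. Below this threshold, an arm's own share of the budget is too small to estimate its variance reliably. Define

$$d(\theta,v)=\min\Big\{p\,m(v),\ \sqrt{\theta v^a\,m(v)\,L(\theta v^a)},\ \theta u_\theta^a\Big\},\qquad \Delta(\theta)=\frac1T\sum_kd(\theta,v_k).\tag{5}$$

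One can read $d$ as the number of samples lost by not knowing $v$. The first term applies where the norm is locally quadratic, and the second where it behaves like a maximum. The third is the cost of an arm below the threshold. Since $d(\theta,v)\le\theta$, we always have $\Delta(N)\le1$.

**Theorem 3.1.** Under Assumption 2.1, for every $\theta\in[N,\theta^*]$ with $\Delta(\theta)\le2$, Algorithm 1 satisfies

$$\mathrm{Reg}\le C\,\frac{\sigma^2S^{1/p}}{\theta}\,\Delta(\theta).$$

In particular, $\mathrm{Reg}\le CR_p^*\,\Delta(\theta^*)$ whenever $\Delta(\theta^*)\le2$.

Keeping only the first or only the second term of (5) gives the following.

**Corollary 3.2.** If $p<\infty$ and $T\ge p\sum_km(v_k)$, then

$$\mathrm{Reg}\le Cp\,\Sigma_q^{2/q}\Big(\sum_k\frac{\sigma^2}{\sigma_k^2}\log\frac{e\sigma^2}{\sigma_k^2}\Big)\,T^{-2}.$$

If $p=\infty$, $\Gamma=\sum_k\sqrt{\ell(v_k)\ell(\lambda_k)}$ and $T\ge\Gamma^2/S$, then

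$$\mathrm{Reg}\le C\sigma\sqrt{\Sigma_2}\;\Gamma\;T^{-3/2}.$$

Compared with (1), the factors in $\log T$ and the remainders are gone. For finite $p$, each $v_k^{-2}$ is replaced by the smaller $m(v_k)$. For $p=\infty$, the negative powers of $\sigma_{\min}$ become logarithms.

## 4 Minimax Regret

### 4.1 Around a given variance vector

Fix $\boldsymbol v\in(0,1]^K$, and compute $\theta^*$, $R_p^*$ and $\Delta=\Delta(\theta^*)$ from it. Let $\mathcal B(\boldsymbol v)$ be the set of instances that satisfy Assumption 2.1 and whose normalized variances $v_k'$ obey

$$v_k/2\le v_k'\le\max\{v_k,u_{\theta^*}\}\qquad\text{for all }k.$$

**Theorem 4.1.** If $\Delta\le2$, every policy has regret at least $cR_p^*\Delta$ on some instance in $\mathcal B(\boldsymbol v)$. If $\Delta\le1/2$, Algorithm 1 has regret at most $CR_p^*\Delta$ on every instance in $\mathcal B(\boldsymbol v)$.

The lower bound applies even to policies that are told $\boldsymbol v$.

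### 4.2 Over all subgaussian instances

Let $\mathfrak R(\underline v)$ be the infimum over policies of the worst regret over instances that satisfy Assumption 2.1 and $\min_k\sigma_k^2\ge\underline v\,\sigma^2$. Put

$$M=\max\Big\{1,\ \frac{T}{K\min\{p,\log T\}}\Big\}.$$

**Theorem 4.2.** For all $p\in[1,\infty]$, $K\ge2$, $T\ge2K$ and $0\le\underline v\le1/2$,

$$\mathfrak R(\underline v)\asymp\frac{\sigma^2K^{1+1/p}}{T}\,\min\left\{\frac{pK\log(e/\underline v)}{T\,\underline v},\ \sqrt{\frac{K\log(e/\underline v)\log(eK/\underline v)}{T\,\underline v^{1/(p+1)}}},\ \Big(\frac{\log(eM)}M\Big)^{\frac p{2p+1}}\right\}.$$

For $\underline v=0$ only the last term is present. Algorithm 1 attains this order without knowing $\underline v$.

For fixed finite $p$, the distribution-free regret $\mathfrak R(0)$ therefore has order

$$\sigma^2K^{1/p}\,(K/T)^{\frac{3p+1}{2p+1}}\,\big(\log(T/K)\big)^{\frac p{2p+1}}.$$

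The exponent of $1/T$ is $4/3$ at $p=1$ and $7/5$ at $p=2$, and it increases to $3/2$. For $p=\infty$ and $T\ge K^2$, the order is $\sigma^2(K/T)^{3/2}\log T$. So the factor $\sqrt{\log T}$ in (1) can be removed on every fixed instance, while the worst case requires a full $\log T$.

**Remark 4.3 (bounded arms).** Suppose the subgaussian condition is replaced by $|X_{k,1}-\mu_k|\le\sigma$. The same proofs apply with $\ell\equiv1$: the moment bound (6) below is then immediate, and the hard instances take values in $\{0,\pm\sigma\}$. Theorem 4.2 holds for this class with the factors $\log(e/\underline v)$ and $\log(eM)$ deleted. For $p=1$ and $\underline v=0$ it gives $\sigma^2K^{7/3}T^{-4/3}$. After dividing by $K^2$ to match normalizations, this is the order of the lower bound of Carpentier and Munos (2012).

## 5 Contextual Case

In the contextual model of Wei et al. (2025), a pull of arm $k$ returns an i.i.d. context $\boldsymbol c\in\mathbb R^h$ and the response $\boldsymbol\gamma_k^\top\boldsymbol c+\epsilon$. The noise $\epsilon$ is centered, is independent of the contexts, and satisfies Assumption 2.1 with variance $\sigma_k^2$. Their Theorem 5.5 bounds by $O(T^{-2}\log T)$ the regret for a surrogate objective that is a fixed multiple of $R_1$. The logarithm can be removed here too, at the price of a factor of the dimension.

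**Corollary 5.1.** If $T\ge2(h+1)\sum_km(v_k)$, there is a policy that chooses each arm before seeing its context and satisfies

$$\mathbb ER_1(\boldsymbol n)-R_1^*\le C(h+1)\,\Sigma_1^2\Big(\sum_km(v_k)\Big)T^{-2}.$$

## 6 Conclusion and Discussions

The cost of unknown variances is a sum of per-arm costs (5), and one index policy attains it up to an absolute constant. Our constants are large, so the results settle orders of magnitude and do not prescribe a practical tuning. As in Wei et al. (2025), the criterion is $\mathbb ER_p(\boldsymbol n)$. Under adaptive sampling it need not equal the norm of the actual mean squared errors, and we make no claim about those. We also leave open the range $p<1$ and the best dependence on the dimension in Corollary 5.1.

## References

- Antos, A., V. Grover, C. Szepesvári. 2010. Active learning in heteroscedastic noise. *Theoretical Computer Science* 411, 2712–2728.
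- Audibert, J.-Y., S. Bubeck. 2009. Minimax policies for adversarial and stochastic bandits. *COLT*.
- Aznag, A., R. Cummings, A. N. Elmachtoub. 2023. An active learning framework for multi-group mean estimation. *NeurIPS* 36.
- Aznag, A., R. Cummings, A. N. Elmachtoub. 2025. Extended version of the preceding paper. arXiv:2505.14882.
- Aznag, A., R. Cummings, A. N. Elmachtoub. 2026. A complexity measure for active learning in multi-group mean estimation. arXiv:2606.14690.
- Berk, R. H. 1966. Limiting behavior of posterior distributions when the model is incorrect. *Annals of Mathematical Statistics* 37, 51–58.
- Carpentier, A., A. Lazaric, M. Ghavamzadeh, R. Munos, P. Auer. 2011. Upper-confidence-bound algorithms for active learning in multi-armed bandits. *ALT*.
- Carpentier, A., R. Munos. 2012. Minimax number of strata for online stratified sampling given noisy samples. arXiv:1205.4095.
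- Carpentier, A., R. Munos, A. Antos. 2015. Adaptive strategy for stratified Monte Carlo sampling. *JMLR* 16, 2231–2271.
- Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *JASA* 58, 13–30.
- Lee, J., S. Kim, Y. Jedra, A. Proutière, S.-Y. Yun. 2026. Instance-optimal estimation with multiple LLM judges on a budget. arXiv:2605.23362.
- Rosenthal, H. P. 1970. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel Journal of Mathematics* 8, 273–303.
- Wei, Z., H. Zhong, X. Li. 2025. Exploration-free algorithms for multi-group mean estimation. arXiv:2510.10374.
- Yu, T., X. Zhai, S. Sra. 2019. Near optimal stratified sampling. arXiv:1906.11289.

## Appendix A. Related Work

Antos et al. (2010) and Carpentier et al. (2011) study the largest mean squared error. Their maximum is outside the expectation, so their criterion differs from ours. Yu et al. (2019) obtain the rate $T^{-2}$, up to logarithms, for stratified sampling. Lee et al. (2026) use upward-biased variance estimates to stabilize a related two-phase allocation near zero variance.

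The factor $L(n)$ in (3) is borrowed from the MOSS policy of Audibert and Bubeck (2009). Lemma 2.2 combines classical facts about U-statistics. Our hard instances form an Assouad-type hypercube, and the idea of pairing high-variance arms with rare-event arms is due to Carpentier and Munos (2012). We combine it with the Gibbs (Donsker–Varadhan) variational inequality to treat all $p$ at once.

In Appendices B–D we rescale so that $\sigma=1$.

## Appendix B. Proof of Section 2

**Proof of Lemma 2.2.** Let $W=(X_1-X_2)^2/2$. Then $\mathbb EW=v$ and $\mathbb P(W>t)\le2e^{-t/2}$. For $v\le u\le1$ and $r\in\{2,12\}$, splitting at $4\ell(u)$ and applying Cauchy–Schwarz gives

$$\mathbb EW^r\le(4\ell(u))^{r-1}v+(\mathbb EW^{2r})^{1/2}\sqrt2\,u/e\le Cu^rm(u)^{r-1}.\tag{6}$$

Since $\mathbb EW^4\le768$, we have in particular $\mathbb EW^2\le19v^2m(v)$.

The sequence $(\hat v_j)_{j\ge2}$ consists of U-statistics with kernel $W$, so it is a reverse martingale (Berk 1966). Let $j_0=\max\{\lceil n\rceil,2\}$ and $h=\lfloor j_0/2\rfloor\ge n/3$. Let $\bar W$ be the mean of $h$ independent copies of $W$. The variable $\hat v_{j_0}$ is an average, over permutations of the sample, of variables distributed as $\bar W$. Hence $\mathbb E\phi(\hat v_{j_0})\le\mathbb E\phi(\bar W)$ for convex $\phi$ (Hoeffding 1963).

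(a) For $t\ge0$ we have $\mathbb Ee^{-tW}\le1-tv+t^2\mathbb EW^2/2$. By Doob's maximal inequality, the probability is at most

$$e^{-thsv}\,\mathbb Ee^{th(v-\bar W)}\le\exp\big(-thsv+ht^2\mathbb EW^2/2\big).$$

Taking $t=sv/\mathbb EW^2$ gives the claim.

(b) By Doob's $L^{12}$ inequality, the norm is at most $C\|\bar W-v\|_{L^{12}}$. Rosenthal's (1970) inequality gives

$$\|\bar W-v\|_{L^{12}}\le C\big(h^{-1/2}\|W\|_{L^2}+h^{-11/12}\|W\|_{L^{12}}\big).$$

Now apply (6) and $m(u)/h\le6$. ∎

## Appendix C. Proof of Section 3

### C.1 Preliminaries

For $t\ge1$ we have $m(u/t)\ge t\,m(u)$ and $L(n)\le L(n/t)\le tL(n)$. Therefore

$$g(u/t,n)\ge\sqrt t\,g(u,n),\qquad g(u,n)\le g(u,n/t)\le t\,g(u,n).\tag{7}$$

Given $\theta\ge1$ and $v\in(0,1]$, write

$$\bar v=\max\{v,u_\theta\},\quad\bar n=\theta\bar v^a,\quad\bar m=m(\bar v),\quad\bar g=\min\{1,g(\bar v,\bar n)\},\quad d=d(\theta,v).$$

A subscript $k$ on these quantities indicates $v=v_k$.

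**Lemma C.1.**

(a) We have $d=\bar n\bar g$ and $1\le\bar m\le d\le\bar n\le\theta v^a+d$. If $\bar v>v$, then $d=\bar n$.

(b) In $\theta$, the function $d$ is nondecreasing and $d/\theta$ is nonincreasing, so both are continuous. In $v$, the function $d$ is nonincreasing, and $d(\theta,v/2)\le4d(\theta,v)$.

*Proof.* The function
$$G(u)=\theta u^ag(u,\theta u^a)=\min\Big\{p\,m(u),\sqrt{\theta u^{a-1}\ell(u)L(\theta u^a)}\Big\}$$
is continuous and nonincreasing, while $\theta u^a$ is increasing. Moreover $\theta u_\theta^a\le G(u_\theta)$, with equality if $u_\theta<1$. Since $d=\min\{G(v),\theta u_\theta^a\}$, it follows that

$$d=\max_{v\le u\le1}\min\{\theta u^a,G(u)\},\tag{8}$$

with the maximum attained at $\bar v$. Thus $d=\bar n\bar g$. If $\bar v>v$ then $\bar g=1$, so $\bar n\le\theta v^a+d$ in all cases.

Either $g(\bar v,\bar n)\le1$ or $\bar v=1$, and in both cases $\bar m\le\bar n$. Hence $\bar g\ge\bar m/\bar n$, which completes (a). Part (b) follows from (7), (8) and $m(v/2)\le4m(v)$. ∎

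From now on $n_k$ is the final count under Algorithm 1. Let $1/\hat\theta$ be the minimum, over $t=K,\dots,T$, of the largest index after $t$ pulls. Considering the last pull of arm $k$ gives

$$n_k-1\le\hat\theta\,U_{k,n_k-1}^a\qquad\text{if }n_k\ge2.\tag{9}$$

Let $j_k$ be the count of arm $k$ at the first time the minimum is attained. Then

$$\hat\theta\,U_{k,j_k}^a\le j_k\le n_k.\tag{10}$$

Finally, set

$$\theta'=\min\{\hat\theta,e\theta^*\},\quad x_k=\frac{n_k}{\theta'v_k^a},\quad Y_k=\log_+\frac1{x_k},\quad B=\Big(\sum_k\lambda_kx_k^{-p}\Big)^{1/p}.$$

### C.2 Undersampling

Define $\chi_k(y)=\min\{ye^y,\ \lambda_kp\,y^2e^{py}\}$.

**Lemma C.2.** (a) $\mathbb EB^2\le C$. (b) For every $k$, $\mathbb E[\chi_k(Y_k);\,\hat\theta\ge\theta^*/2]\le C\,d(\theta^*,v_k)/T$.

*Proof.* Fix an arm, drop its subscript, and write $j=j_k$. Put

$$z=\frac{n^*}{m(v)},\quad L^*=L(n^*)=\log\frac e\lambda,\quad b=\min\{p,L^*\},\quad g^*=g(v,n^*)=\min\Big\{\frac pz,\sqrt{\frac{L^*}z}\Big\}.$$

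On $\{Y>0\}$, inequality (10) and $a\le1$ give

$$j\le e^{1-Y}n^*,\qquad \frac{U_j}v\le\frac j{\hat\theta v^a}\le e^{-Y}.\tag{11}$$

In particular $L(j)\ge L^*/2$ and $g(v,j)\ge g^*/e$.

Suppose in addition that $U_j<v/t$ for some $t\ge1$. By (4), $0\le\hat v_j<(v/t)(1-\beta g(v/t,j))$. So $g(v/t,j)<1/\beta$, which forces $j>\beta\,m(v/t)\min\{p,L(j)\}$. We conclude that on $\{Y>0\}$, for $t\ge1$,

$$U_j<\frac vt\quad\Longrightarrow\quad j\ge\frac{\beta tb\,m(v)}2\ge2\quad\text{and}\quad 0\le\hat v_j<\frac vt\Big(1-\frac{\beta g^*}e\Big).\tag{12}$$

(a) For $t\ge2$, combining (11), (12) and Lemma 2.2(a) with $s=1/2$ gives $\mathbb P(e^Y>t)\le e^{-4bt}$. If $b=p$, then

$$\mathbb Ee^{2pY}\le4^p+\int_2^\infty2p\,t^{2p-1}e^{-4pt}\,dt\le5^p.$$

Otherwise $b=L^*$, and $\mathbb E(e^{2Y}-4)_+\le\int_2^\infty2te^{-4L^*t}dt\le\lambda$. Let $\mathcal I$ be the set of arms of the first kind. Then

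$$B\le\Big(\sum_{k\in\mathcal I}\lambda_ke^{pY_k}\Big)^{1/p}+\max_{k\notin\mathcal I}e^{Y_k},$$

where an empty term is zero. The first term has second moment at most $5$ by Jensen's inequality. The second has second moment at most $4+\sum_k\lambda_k=5$.

(b) If $g^*>1$, then (12) with $t=1$ shows that $Y=0$. So assume $g^*\le1$. By (8), $d(\theta^*,v)/T\ge\lambda g^*$, and it suffices to prove the bound $C\lambda g^*$. Put $w=\sqrt{z/b}$. Then $w\ge1$ and $g^*\ge w^{-2}$. We split the event $\{Y>0,\ \hat\theta\ge\theta^*/2\}$ into two parts.

*First part: $j\le n^*/8$.* Let $t=n^*/(4j)\ge2$. By (11), $U_j\le2vj/n^*<v/t$. The lower bound on $j$ in (12) then gives $t\le w/\sqrt{2\beta}$. Consequently

$$e^Y\le4et\le w,\qquad j\ge\tfrac14\sqrt{2\beta}\,bw\,m(v),\qquad\hat v_j\le v/2.$$

By Lemma 2.2(a), this part has probability at most $e^{-6bw}$. If $b=p$, its contribution is at most $\lambda pw^2e^{-5pw}$. If $b=L^*$, its contribution is at most $w^2e^{-6L^*w}$. Both are at most $\lambda w^{-2}\le\lambda g^*$.

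*Second part: $j>n^*/8$.* Here $Y<4$ by (11). Let $F(y)$ be the probability that this part occurs and $Y>y$. For $0\le y<4$ we have $e^{-y}\le1-y/5$. So if $Y>y$, then (12) with $t=e^y$ gives $\hat v_j\le v\,(1-(y+\beta g^*)/10)$. By Lemma 2.2(a),

$$F(y)\le\exp\big(-c_1z(y+\beta g^*)^2\big),\qquad c_1=10^{-5}.$$

If $g^*=p/z$, then $F(y)\le e^{-c_1zy^2-2py}$, and the contribution is at most

$$\lambda p\int_0^\infty(2y+py^2)e^{py}F(y)\,dy\le\lambda p\int_0^\infty2ye^{-c_1zy^2}dy=\frac{\lambda g^*}{c_1}.$$

If $g^*=\sqrt{L^*/z}$, then $F(y)\le\lambda e^{-c_1zy^2}$. The contribution is at most $e^4\int_0^\infty F(y)\,dy\le C\lambda/\sqrt z\le C\lambda g^*$. ∎

### C.3 Oversampling

Fix $\theta\in[N,\theta^*]$ with $\Delta(\theta)\le2$. Lemma C.1(a) gives $\sum_k\bar n_k\le3T$. Define

$$\eta_k=\sup_{j\ge\max\{2,\bar n_k/2\}}\frac{|\hat v_{k,j}-v_k|}{\bar v_k},\qquad\Xi=\Delta(\theta)+\frac1T\sum_k\bar n_k\eta_k^2.$$

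By Lemma 2.2(b), the bound $\bar m_k\le d_k$ and Minkowski's inequality,

$$\|\eta_k\|_{L^{12}}\le C\sqrt{\bar m_k/\bar n_k},\qquad\|\Xi\|_{L^6}\le C\Delta(\theta).\tag{13}$$

**Lemma C.3.**

(a) If $\hat\theta\le e\theta$, then $n_k\le\max\{\hat\theta,\theta/2\}\,v_k^a+C(d_k+\bar n_k\eta_k)$ for all $k$.

(b) If $\hat\theta<\theta/2$, then $\theta/\hat\theta\le C\Xi^3$.

*Proof.* Drop the subscript $k$ and put $t_j=\max\{1,\bar n/j\}$. We first show that for all $j\ge1$,

$$U_j/\bar v\le1+2(\hat v_j/\bar v-1)_++3\beta^2t_j^2\,\bar g.\tag{14}$$

We may assume $y=U_j/\bar v>1$. Then $\bar v<1$, so $\bar g=g(\bar v,\bar n)$. By (4) and (7), $y\le\hat v_j/\bar v+\gamma\sqrt y$ with $\gamma=\beta t_j\bar g$. Now use $\gamma\sqrt y\le\gamma+\gamma^2/2+(y-1)/2$ and rearrange to obtain (14).

(a) Let $j=n_k-1$. Either $j<\bar n/2=(\theta/2)\bar v^a$, or (9) and (14) give $j\le\hat\theta\bar v^a(1+2\eta+12\beta^2\bar g)$. In both cases the claim follows from $\theta(\bar v^a-v^a)\le d$ and $1\le d=\bar n\bar g$.

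(b) The sum of squared deviations $(j-1)\hat v_j$ is nondecreasing in $j$. Comparing with the sample size $\lceil\bar n\rceil$ when $2\le j<\bar n$, we get $\hat v_j\le2t_j\bar v(1+\eta)$ for all $j\ge1$. By (14),

$$U_j\le\bar v\,t_j^2H,\qquad H=C(1+\eta^2)\ge1.$$

Let $A=\theta/\hat\theta>2$. If $j=n_k-1\ge1$, then (9) gives $j\le\bar n\,t_j^2H/A$. Hence

$$n_k-1\le\bar n\max\{H/A,(H/A)^{1/3}\}\le\bar nHA^{-1/3}.$$

Summing over the arms gives $T/2\le CA^{-1/3}T(3+\Xi)$, so $A\le C(1+\Xi)^3$. Summing (a) over the arms and using Cauchy–Schwarz gives $T\le T/2+CT(\Xi+\sqrt\Xi)$, so $\Xi\ge c$. Together these prove (b). ∎

### C.4 Proof of Theorem 3.1

By (2), $R_p(\boldsymbol n)=S^{1/p}B/\theta'$. Lemma C.3(b) gives $\theta/\theta'\le\max\{2,C\Xi^3\}$. By Cauchy–Schwarz, (13) and Lemma C.2(a),

$$\mathbb ER_p(\boldsymbol n)\le CS^{1/p}/\theta.$$

This proves the theorem when $\Delta(\theta)=2$. By Lemma C.1(b), increasing $\theta$ only strengthens the claim, and we can increase it until $\Delta(\theta)=2$ or $\theta=\theta^*$. It remains to treat $\theta=\theta^*$.

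Write $\Delta=\Delta(\theta^*)$ and $A=\theta^*/\theta'=\sum_k\lambda_kx_k$. Then $R_p(\boldsymbol n)/R_p^*=AB$, and we must show $\mathbb E[AB-1]\le C\Delta$.

*Step 1: the event $\hat\theta<\theta^*/2$.* Its contribution is at most $C\|\Xi^3\|_{L^2}\|B\|_{L^2}\le C\Delta^3\le C\Delta$. From now on we work on $\{\hat\theta\ge\theta^*/2\}$, where $A\le2$. By Lemma C.2(b), the variable $V=\sum_k\chi_k(Y_k)$ has expectation at most $C\Delta$ on this event.

*Step 2: cancellation of the linear terms.* Let $s_k$ be the projection of $\log x_k$ onto $[-1/p,1/p]$, and put

$$\tilde A=\sum_k\lambda_ke^{s_k},\qquad\tilde B=\Big(\sum_k\lambda_ke^{-ps_k}\Big)^{1/p}\le e,\qquad V_0=p\sum_k\lambda_ks_k^2\le1.$$

For $p=\infty$, set $s_k=0$, $\tilde A=\tilde B=1$ and $V_0=0$. For finite $p$, the inequality $e^t\le1+t+t^2$ on $[-1,1]$ gives

$$\log(\tilde A\tilde B)\le\sum_k\lambda_k(s_k+s_k^2)+\sum_k\lambda_k(-s_k+ps_k^2)\le2V_0.$$

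Thus $\tilde A\tilde B\le1+7V_0$ for every $p$.

*Step 3: $B\le\tilde B+eV$.* For $p=\infty$ this follows from $e^y-1\le ye^y$. For finite $p$, let $h_k=\lambda_k(e^{pY_k}-1)\mathbf 1\{Y_k>1/p\}$ and $\Phi(h)=(1+h)^{1/p}-1$. We have $B^p\le\tilde B^p+\sum_kh_k$ and $\tilde B^p\ge1/e$. By concavity,

$$B-\tilde B\le\Big(e^{-1}+\sum_kh_k\Big)^{1/p}-e^{-1/p}\le\Phi\Big(e\sum_kh_k\Big)\le e\sum_k\Phi(h_k).$$

When $Y_k>1/p$, we have $\Phi(h_k)\le\min\{e^{Y_k}-1,\ \lambda_ke^{pY_k}/p\}\le\chi_k(Y_k)$. This proves the claim, and hence $AB\le A\tilde B+2eV$.

*Step 4: bounding $A\tilde B$.* If $\hat\theta>e\theta^*$, then $A=1/e$ and $A\tilde B\le1$. Otherwise $\theta'=\hat\theta$, and we use

$$A\tilde B-1\le7V_0+e\sum_k\lambda_k(x_k-e^{s_k})_+.$$

An arm with $x_k<1$ contributes at most $7\chi_k(Y_k)$ to the right side. An arm with $x_k\ge1$ contributes at most $10\lambda_k\psi(x_k-1)$, where $\psi(t)=\min\{pt^2,t\}$. For such an arm, Lemma C.3(a) gives $x_k-1\le C(d_k+\bar n_k\eta_k)/n_k^*$. There are two cases.

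- If $\bar v_k>v_k$, then $\bar n_k=d_k$. So $\lambda_k\psi(x_k-1)\le Cd_k(1+\eta_k)/T$, whose expectation is at most $Cd_k/T$ by (13).
- If $\bar v_k=v_k$, then $\bar n_k=n_k^*$ and $\psi(x_k-1)\le C(\bar g_k+\psi(\eta_k))$. By (13), $\mathbb E\psi(\eta_k)\le\min\{p\,\mathbb E\eta_k^2,\mathbb E\eta_k\}\le C\bar g_k$. The expected contribution is at most $C\lambda_k\bar g_k=Cd_k/T$.

Summing over the arms gives $\mathbb E[AB-1]\le C\Delta$. ∎

## Appendix D. Proof of Section 4

### D.1 Proof of Theorem 4.1

We use the notation of Lemma C.1 with $\theta=\theta^*$, so that $T\le\sum_k\bar n_k\le3T$.

**Upper bound.** An instance in $\mathcal B(\boldsymbol v)$ has $S'=\sum_k(v_k')^a\le3S$. Take $\theta=\min\{\theta^*,T/S'\}\ge\max\{N,\theta^*/3\}$. By Lemma C.1(b), $T^{-1}\sum_kd(\theta,v_k')\le4\Delta\le2$. Theorem 3.1 at this $\theta$ gives the claim.

**Lower bound.** We show that each hard arm is, with constant probability, either heavily oversampled or of uncertain variance at the end. Either outcome costs order $d_k/T$.

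*Step 1: the instances.* Let $\bar\lambda_k=\bar n_k/\sum_i\bar n_i$, which lies in $[\bar n_k/(3T),\bar n_k/T]$. Let $J$ consist of $\lfloor K/2\rfloor$ arms with the smallest $v_k$. By monotonicity,

$$\sum_{k\in J}\bar\lambda_k\le\frac12,\qquad\sum_{k\in J}d_k\ge\frac{T\Delta}3.$$

Put $\varepsilon=1/4000$, $z_k=\bar n_k/\bar m_k\ge1$ and $\delta_k=\varepsilon\max\{z_k^{-1/2},\bar g_k\}\le\varepsilon$. Draw independent fair bits $\omega_k$ for $k\in J$, and set $\omega_k=1$ for $k\notin J$. Let

$$r_k=\frac3{4\bar m_k}(1-\delta_k)^{1-\omega_k}.$$

Arm $k$ takes each of the values $\pm\sqrt{\ell(\bar v_k)}$ with probability $r_k/2$, and is $0$ otherwise. Its variance $v_k'=r_k\ell(\bar v_k)$ lies in $[\bar v_k/2,\bar v_k]$.

With $y=\log(1/\bar v_k)$, its moment of order $2i$ is at most $e^{-y}(1+y)^{i-1}\le(i-1)!$. This is at most the corresponding standard Gaussian moment. Odd moments vanish, so the arm is $1$-subgaussian and the instance belongs to $\mathcal B(\boldsymbol v)$.

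Let $P_k=(v_k')^a/\sum_i(v_i')^a$ be the optimal proportions of this instance. Then $\frac23\bar\lambda_k\le P_k\le\frac32\bar\lambda_k$ and $P(J^c)\ge1/2$. Let $f_k=n_k/T$ be the proportions chosen by the policy. We may assume that all $f_k>0$ almost surely, since otherwise the regret is infinite. By (2), the logarithm of the ratio of the objective to its optimum is

$$D=\frac1p\log\sum_kP_k(P_k/f_k)^p\ge0,$$

with $D=\max_k\log(P_k/f_k)$ for $p=\infty$. The optimum is at least $R_p^*/2$, and $e^D-1\ge D$. It therefore suffices to prove $\mathbb ED\ge c\Delta$, where the expectation includes $\omega$.

By Jensen's inequality, every probability vector $Q$ satisfies

$$D\ge\sum_kQ_k\log\frac{P_k}{f_k}-\frac1p\mathrm{KL}(Q\|P).\tag{15}$$

The choice $Q=P$ gives the cost of heavy oversampling:

$$D\ge\mathrm{KL}(P\|f)\ge\sum_k\big(\sqrt{P_k}-\sqrt{f_k}\big)^2\ge\frac1T\sum_{k\in J}d_k\mathbf 1\{n_k>8\bar n_k\}.\tag{16}$$

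*Step 2: the posterior.* Let $\mathcal H$ be the complete history, including the policy's randomization. For $k\in J$, let $\Lambda_{k,j}$ be the likelihood ratio of $\omega_k=1$ to $\omega_k=0$ for $X_{k,1},\dots,X_{k,j}$. The likelihood of $\mathcal H$ factorizes over the arms. Given $\mathcal H$, the bits are therefore independent, with means $\pi_k=\Lambda_{k,n_k}/(1+\Lambda_{k,n_k})$.

Under $\omega_k=0$, the process $\Lambda_{k,j}$ is a martingale of mean one, and its reciprocal is a submartingale. With $r=3/(4\bar m_k)\le3/4$,

$$\mathbb E\big[\Lambda_{k,j}^{-1}\mid\omega_k=0\big]=\Big(1+\frac{\delta_k^2r}{1-r}\Big)^j\le e^{3j\delta_k^2/\bar m_k}.$$

Put $I_k=24\delta_k^2z_k$. Apply Doob's maximal inequality to both processes. Given $\omega_k=0$, with probability at least $1/2$ we have $e^{-I_k}/4\le\Lambda_{k,j}\le4$ for all $j\le8\bar n_k$. Define

$$\rho_k=e^{-I_k}/5,\qquad\mathcal G=\{k\in J:\ \rho_k\le\pi_k\le4/5\}.$$

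We have shown that for every $k\in J$,

$$\mathbb P(k\in\mathcal G)+\mathbb P(n_k>8\bar n_k)\ge1/4.\tag{17}$$

We also need two bounds on $I_k=24\varepsilon^2\max\{1,z_k\bar g_k^2\}$. By (3), $z_k\bar g_k^2\le L(\bar n_k)\le\log(e/\bar\lambda_k)$ and $z_k\bar g_k^2\le p\bar g_k$. Hence

$$\bar\lambda_k/\rho_k\le14,\qquad I_k\le1+24\varepsilon p\delta_k.\tag{18}$$

*Step 3: a choice of $Q$ that eliminates the policy.* In Steps 3 and 4, all probabilities and expectations are conditional on $\mathcal H$. Thus $f$ and $\mathcal G$ are fixed. By independent thinning, construct for $k\in\mathcal G$ Bernoulli variables $\xi_k\le\omega_k$ of mean $\rho_k$, with the pairs $(\omega_k,\xi_k)$ independent. For $k\in\mathcal G$ define

$$\alpha_k=\varepsilon\min\{1,p\delta_k\},\qquad E_k=\Big\{\sum_{i\in\mathcal G\setminus\{k\}}\frac{\bar\lambda_i\xi_i}{\rho_i}\le1\Big\},\qquad\zeta_k=\alpha_k\bar\lambda_k\Big(\frac{\xi_k}{\rho_k}-1\Big)\mathbf 1_{E_k}.$$

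Let $Z=\sum_{k\in\mathcal G}\zeta_k$. Put $\zeta_k=0$ on $J\setminus\mathcal G$, and $\zeta_k=-ZP_k/P(J^c)$ on $J^c$. Then $\sum_k\zeta_k=0$.

If some $E_k$ occurs, (18) gives $Z\le15\varepsilon\le P(J^c)$. Otherwise $Z=0$. Also $\zeta_k\ge-\varepsilon\bar\lambda_k\ge-P_k$ on $\mathcal G$. So $Q=P+\zeta$ is a probability vector.

The event $E_k$ is independent of $(\omega_k,\xi_k)$, and $\mathbb P(E_k)\ge1/2$ by Markov's inequality. For $k\notin J$, the ratio $P_k/P(J^c)$ does not depend on $\omega$. Hence every $\zeta_k$ has mean zero. For $k\in\mathcal G$,

$$\mathbb E[\zeta_k\omega_k]=\alpha_k\bar\lambda_k(1-\pi_k)\mathbb P(E_k)\ge\alpha_k\bar\lambda_k/10.$$

Now $\log(P_k/f_k)$ is the sum of three terms: one that is fixed given $\mathcal H$, one that is common to all $k$, and $a\omega_k\log\frac1{1-\delta_k}$. In $\mathbb E\sum_k\zeta_k\log(P_k/f_k)$, the first drops out because $\mathbb E\zeta_k=0$, and the second because $\sum_k\zeta_k=0$. Since $\mathrm{KL}(P\|f)\ge0$ and $a\ge1/2$,

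$$\mathbb E\sum_kQ_k\log\frac{P_k}{f_k}\ge\frac1{20}\sum_{k\in\mathcal G}\bar\lambda_k\alpha_k\delta_k.\tag{19}$$

*Step 4: the entropy term, for finite $p$.* Write $\mathrm{KL}(Q\|P)=\sum_kP_k\varphi(\zeta_k/P_k)$, where $\varphi(t)=(1+t)\log(1+t)-t$. We use $\varphi(t)\le t^2$ for $t\ge-1$, and $\varphi(t)\le t\log(1+t)$ for $t\ge0$.

The arms outside $J$ contribute at most $2Z^2$. The variable $|Z|$ is at most the sum of the independent variables $\alpha_k\bar\lambda_k|\xi_k/\rho_k-1|$. Therefore, by (18) and Cauchy–Schwarz,

$$\mathbb EZ^2\le\Big(2\sum_{\mathcal G}\alpha_k\bar\lambda_k\Big)^2+\sum_{\mathcal G}\frac{\alpha_k^2\bar\lambda_k^2}{\rho_k}\le16\sum_{\mathcal G}\bar\lambda_k\alpha_k^2.$$

For $k\in\mathcal G$, the outcome $\xi_k=0$ contributes at most $\frac32\bar\lambda_k\alpha_k^2$. By (18), the expected contribution of the outcome $\xi_k=1$ is at most

$$\bar\lambda_k\alpha_k\log\big(1+\tfrac{15}2\alpha_ke^{I_k}\big)\le\bar\lambda_k\alpha_k\,(21\alpha_k+24\varepsilon p\delta_k).$$

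Adding these bounds and using $\alpha_k\le\varepsilon p\delta_k$ gives

$$\frac1p\,\mathbb E\,\mathrm{KL}(Q\|P)\le79\varepsilon\sum_{\mathcal G}\bar\lambda_k\alpha_k\delta_k\le\frac1{40}\sum_{\mathcal G}\bar\lambda_k\alpha_k\delta_k.\tag{20}$$

*Step 5: conclusion.* We have

$$\alpha_k\delta_k=\varepsilon\min\{\delta_k,p\delta_k^2\}\ge\varepsilon^3\min\{\bar g_k,p/z_k\}=\varepsilon^3\bar g_k,$$

and $\bar\lambda_k\bar g_k\ge d_k/(3T)$. By (15), (19) and (20),

$$\mathbb E[D\mid\mathcal H]\ge\frac cT\sum_{k\in\mathcal G}d_k.$$

Take expectations, add the expectation of (16), and apply (17). This gives $2\,\mathbb ED\ge\frac cT\sum_{k\in J}d_k\ge c\Delta$. ∎

### D.2 Proof of Theorem 4.2

Put $d(N,0)=Nu_N^a$. We first show that

$$\mathfrak R(\underline v)\asymp K^{1/p}\,d(N,\underline v)/N^2.\tag{21}$$

For the upper bound, apply Theorem 3.1 with $\theta=N$, using $S\le K$ and $\Delta(N)\le d(N,\underline v)/N\le1$.

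For the lower bound, first let $\underline v>0$. Take $v_k=1$ for $\lceil K/2\rceil$ arms and $v_k=2\underline v$ for the others. Then $N\le\theta^*\le2N$ and $R_p^*\ge K^{1/p}/(4N)$. By Lemma C.1(b) and $d(\theta,v)\le\theta$,

$$\frac{d(N,\underline v)}{12N}\le\Delta(\theta^*)\le2.$$

All normalized variances in $\mathcal B(\boldsymbol v)$ are at least $\underline v$, so Theorem 4.1 gives the lower bound. For $\underline v=0$, use $\mathfrak R(0)\ge\mathfrak R(u_N/2)$ and $d(N,u_N/2)=d(N,0)$.

It remains to evaluate $d(N,\underline v)/N$. Since $L(N\underline v^a)=\log(eK/\underline v^a)\asymp\log(eK/\underline v)$, the first two terms of (5) give the first two terms of the theorem.

For the third term, write $u=u_N$, $L_0=\log(eK/u^a)$ and $b_0=\min\{p,L_0\}$. We have $g(u,Nu^a)\ge1$, with equality unless $u=1$. Equivalently, $N/b_0\le\ell(u)u^{-1-a}$, with equality unless $u=1$. In both cases

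$$M_0:=\ell(u)\,u^{-1-a}=\max\{1,N/b_0\}.$$

By Lemma C.1(a), $Nu^a\ge1$, so $L_0\le\log(eT)$. Conversely, $\ell(u)\le2L_0$ and $1+a\le3a$ give

$$T=KN\le KL_0\,\ell(u)\,u^{-3a}\le2L_0^2e^{3L_0}\le e^{5L_0}.$$

Thus $L_0\asymp\log T$ and $M_0\asymp M$. Finally, $\ell(u)\le\log(eM_0)\le3\ell(u)$, so

$$u^a=\Big(\frac{\ell(u)}{M_0}\Big)^{a/(1+a)}\asymp\Big(\frac{\log(eM)}M\Big)^{p/(2p+1)}.$$

Substituting into (21) completes the proof. ∎

## Appendix E. Proof of Section 5

**Proof of Corollary 5.1.** Pull arms in blocks of $h+1$ rounds. From the contexts of a block, choose measurably a unit vector $y\in\mathbb R^{h+1}$ with $\sum_iy_i\boldsymbol c_i=0$. The same combination of the responses equals $\sum_iy_i\epsilon_i$. Conditioning on the contexts shows that it is $\sigma$-subgaussian with variance $\sigma_k^2$. These combinations are i.i.d. across the blocks of arm $k$.

Feed them to Algorithm 1 with $p=1$ and horizon $T'=\lfloor T/(h+1)\rfloor$, and spend any leftover rounds arbitrarily. Since $T'\ge\max\{2K,\sum_km(v_k)\}$, Corollary 3.2 gives

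$$\mathbb ER_1(\boldsymbol n)\le\frac{\Sigma_1^2}{(h+1)T'}\Big(1+\frac C{T'}\sum_km(v_k)\Big).$$

The claim follows from $(h+1)T'\ge T-h\ge T/2$ and $R_1^*=\Sigma_1^2/T$. ∎
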